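# Computing $k$ Centers over Streaming Data under the $L_1$-Metric: The Optimal Factor is $3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-center problem for points of $\mathbb{R}^d$ that are read in a single pass. Ahn, Kim, Kim and Son gave a $(2+\varepsilon)$-approximation under any metric, with space and update time linear in $d$ for fixed $k$. Smaller factors have since been obtained for the Euclidean metric, but to our knowledge none below 2 was known for the $L_1$-metric with space polynomial in $d$, even for $k=1$. We give a deterministic $(3/2+\varepsilon)$-approximation under the $L_1$-metric whose space and update time are $O(d)$ for all fixed $k$ and $\varepsilon$. The factor is optimal: for every $k\geqslant1$, factor $3/2-\varepsilon$ requires $2^{\Omega(\varepsilon^2d)}$ bits, even with randomization.

*Keywords*: Streaming algorithms; $k$-center; $L_1$-metric; lower bounds.

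## 1. Introduction

Clustering summarizes a large set of points by a few representatives. When the set does not fit in memory, the representatives must be found while the data passes by. In the *single-pass streaming model*, an algorithm reads each point once, and its storage should not grow with the length of the stream. For high-dimensional data, the storage should also be polynomial in the dimension.

We consider the *$k$-center problem*: cover a set $P\subset\mathbb{R}^d$ by $k$ congruent balls of the smallest possible radius $r^*$. As in Ahn *et al.* [2], a solution consists of both the centers and the radius. Thus an $\alpha$-approximation returns $k$ balls that cover $P$ and have radius at most $\alpha r^*$. The centers may be arbitrary points of $\mathbb{R}^d$.

**Previous work in the static setting.** Gonzalez [9] obtained factor 2 in every metric space. When $k$ belongs to the input, a smaller factor is NP-hard to achieve under the $L_1$-metric [7]. For small $k$, Bădoiu, Har-Peled and Indyk [3] gave a $(1+\varepsilon)$-approximation in Euclidean space, based on coresets whose size does not depend on $d$. This tool is not available under the $L_1$-metric: Carmel *et al.* [5] showed that there even weak coresets for the 1-center problem can have size exponential in $d$.

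**Previous work on data streams.** For general metrics, Charikar *et al.* [6] achieved factor 8. Guha [10] and McCutchen and Khuller [14] reduced it to $2+\varepsilon$ with $O((dk/\varepsilon)\log(1/\varepsilon))$ space. The main theorem of Ahn *et al.* [2] gives factor $2+\varepsilon$ with $O((k+3)!\,2^kd/\varepsilon)$ space. Guha [10] also proved that a factor below 2 requires linear space in general metrics, so a better factor has to use the geometry of a particular metric.

Such progress has been made for the Euclidean metric. Kim and Ahn [12] obtained factor $1.8+\varepsilon$ for fixed $k$. For $k=1$, a line of work including Agarwal and Sharathkumar [1] led to the optimal factor $2/\sqrt e\approx1.213$ of Giliberti, Hajiaghayi and Monemizadeh [8]. These results rely on the roundness of Euclidean balls. For instance, the center of a minimum enclosing ball cannot move far unless its radius grows. This property fails under the $L_1$-metric. For that metric, the only improvement on factor 2 that we know of uses space exponential in $d$ [16].

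**Our results.** We improve the factor in the theorem of Ahn *et al.* from $2+\varepsilon$ to $3/2+\varepsilon$ under the $L_1$-metric (Theorem 1). The algorithm is deterministic and needs no bound on the spread of the input. Its space, update time and query time are $(k/\varepsilon)^{O(k/\varepsilon^2)}\,d$. For fixed $\varepsilon$ this is $2^{O(k\log 2k)}d$, the same form as the bound in [2], although the dependence on $\varepsilon$ is worse.

We also show that $3/2$ cannot be improved for any $k$ with space subexponential in $d$ (Theorem 2). Ahn *et al.* asked whether space polynomial in $d$ allows a factor of at most 2 for constant $k$, and whether the lower bound of $1.207$ can be raised. The two theorems answer both questions for the $L_1$-metric, with matching constants. Table 1 compares the bounds.

Table 1. Single-pass bounds for the $k$-center problem in $\mathbb{R}^d$.

| Metric | Source | Factor | Space |
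|---|---|---|---|
| any | Guha [10]; McCutchen and Khuller [14] | $2+\varepsilon$ | $O((dk/\varepsilon)\log(1/\varepsilon))$ |
| any | Ahn *et al.* [2] | $2+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ |
| $L_2$ | Kim and Ahn [12] | $1.8+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ |
| $L_2$, $k=1$ | Giliberti *et al.* [8] | $2/\sqrt e+\varepsilon$ | $O((d/\varepsilon^2)\log(1/\varepsilon))$ |
| $L_p$ | Zarrabi-Zadeh [16] | $1+\varepsilon$ | $O(k/\varepsilon^d)$ |
| $L_1$ | **Theorem 1** | $3/2+\varepsilon$ | $(k/\varepsilon)^{O(k/\varepsilon^2)}\,d$ |
| $L_1$ | **Theorem 2** | $3/2-\varepsilon$ | $2^{\Omega(\varepsilon^2d)}$ bits needed |

The algorithm maintains a fractional prediction of each optimal center, and corrects it until it passes a short list of tests. Several of its tools come from earlier work. The correction process is the boosting argument behind regularity lemmas and multicalibration [15, 11]. Branching over the cluster of an uncovered point is from [3], and our handling of the unknown radius follows [6, 10, 14]. The lower bound adapts the reduction of [1]. The new ingredients are the choice of center, which is an expected median of the true center and two samples from a prediction, and two inequalities (Lemmas 4 and 5) that give exactly $3/2$ for this center.

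## 2. Preliminaries

The input is a sequence $p_1,\dots,p_n$ with underlying set $P$, and $P_i=\{p_1,\dots,p_i\}$. We write $p[i]$ for the $i$-th coordinate of $p$, and $|pq|$ for the $L_1$-distance between $p$ and $q$. Let $y_+=\max\{y,0\}$. Upper bounds are stated in the real RAM. We fix $0<\varepsilon\leqslant1/2$ and set
$$\gamma=1/\lceil16/\varepsilon\rceil,\qquad T=(34/\gamma)^2 .$$

We use the standard representation of the $L_1$-metric by sets. Let $\Omega=\{1,\dots,d\}\times\mathbb{R}$, with Lebesgue measure on each of the $d$ lines. Integrals are over $\Omega$ unless stated otherwise, $\langle f,g\rangle=\int fg$, and $\|f\|^2=\langle f,f\rangle$. Given an *origin* $o\in\mathbb{R}^d$, let $\chi_p(i,y)$ be 1 if $y$ lies between $o[i]$ and $p[i]$, and 0 otherwise. Then
$$\int\chi_p=\|\chi_p\|^2=|op|,\qquad |pq|=|op|+|oq|-2\langle\chi_p,\chi_q\rangle. \tag{1}$$
An integrable function $f$ is turned back into a point $\pi(f)$ by
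$$\pi(f)[i]=o[i]+\int_{\mathbb{R}}\operatorname{sign}(y-o[i])\,f(i,y)\,dy .$$
Since $\pi(\chi_p)=p$, we have
$$|p\,\pi(f)|\leqslant\int|\chi_p-f|. \tag{2}$$

The tests are built from the following functions of $a,b\in[0,1]$, whose purpose will become clear in Sec. 4:
$$J(a)=\frac{3(1-2a)}{a^2+(1-a)^2},\qquad Q(a,b)=\max\{4b^2-3a,\ 2b^2+3a-2\},$$
$$g_1(a,b)=\min\{2,(4a-2b)_+\},\qquad g_2(a)=J(a)-3,$$
$$g_3(a,b)=Q(1-a,1-b)-Q(a,b)-J(a).$$
As $1/2\leqslant a^2+(1-a)^2\leqslant1$, we have
$$0\leqslant 3-J(a)=\frac{6a^2}{a^2+(1-a)^2}\leqslant12a^2. \tag{3}$$
The function $Q$ is 3-Lipschitz in $a$ and 8-Lipschitz in $b$, with $Q(0,0)=0$ and $Q(1,1)=3$. Hence both $|Q(a,b)|$ and $|Q(1-a,1-b)-3|$ are at most $3a+8b$. It follows that
$$|g_1(a,b)|\leqslant4a,\qquad |g_2(a)|\leqslant12a,\qquad |g_3(a,b)|\leqslant18a+16b. \tag{4}$$

**Overview.** Sections 3 and 4 treat one cluster, contained in a unit ball with an unknown center $c$. Section 3 describes a data structure, called a tracker, that covers the cluster by $O(1/\varepsilon^2)$ regions, provided that a bounded number of choices are made correctly (Lemma 2). Section 4 shows that one ball of radius $3/2+O(\varepsilon)$ then contains all these regions, and finds such a ball without knowing $c$ (Lemma 7). In Sec. 5 we try all choices for $k$ trackers in parallel, and remove the assumption on the radius. Section 6 proves the lower bound, and Sec. 7 lists open questions.

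## 3. The 1-Center Problem: Tracking an Unknown Center

**Data structures.** A *tracker* consists of

- an input point $o$, which serves as its origin;
- a number $u\in\{0,\gamma,2\gamma,\dots,1\}$, which is a guess for $|oc|$;
- *predictions* $M_0,\dots,M_m:\Omega\to[0,1]$ of $\chi_c$, where $m\leqslant T$ and $\int M_t\leqslant u$ for all $t$;
- a set $I\subseteq\{0,\dots,m\}$ of *marked* indices, which contains $0$ and $m$.

By (1), the quantity $|op|+u-2\langle\chi_p,M_t\rangle$ is a prediction of $|pc|$. Accordingly, we define the *region*
$$R_t=\{p\in\mathbb{R}^d:\ |op|\leqslant2\ \text{ and }\ |op|+u-2\langle\chi_p,M_t\rangle\leqslant1+3\gamma\}.$$
We call $R_m$ the *current region*, and $R_t$ for $t\in I$ the *marked regions*. The *tests of index $t$* are the following functions on $\Omega$, defined pointwise:
$$g_2(M_t),\qquad g_1(M_s,M_t)\ \text{ and }\ g_3(M_s,M_t)\quad\text{for }0\leqslant s\leqslant t .$$
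Since $\|M_s\|^2\leqslant\int M_s\leqslant1$ for all $s$, (4) shows that every test has norm at most 34.

**Initialization.** To *start* a tracker at a point $p$, we set $o=p$, choose a value of $u$, and let $m=0$, $M_0=0$ and $I=\{0\}$. Note that $p\in R_0$.

**Update.** A *step in direction $g$* computes $h=M_m+(\gamma/34^2)\,g$, appends the prediction
$$M_{m+1}=\min\{1,(h-\nu)_+\},$$
and increases $m$ by one. Here $\nu\geqslant0$ is the smallest constant for which $\int M_{m+1}\leqslant u$.

Let $p$ be a point outside the current region with $|op|\leqslant2$. An *extension for $p$* is a sequence of steps, each in direction $\chi_p$ or in the direction of a test of the index current at that step, after which $m\leqslant T$ and $p\in R_m$. The final index is then marked. A tracker may have many extensions for $p$, or none.

Let $W$ be the union of the supports of $\chi_p$ over the points $p$ for which the tracker has been extended. There are at most $T$ such points, so $W$ has measure at most $2T$. Their coordinates and those of $o$ cut $W$ into at most $dT$ intervals, called *cells*. By (4) and induction, all predictions and tests vanish outside $W$ and are constant on each cell.

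A tracker therefore takes $O(dT^2)$ space. Deciding whether $p\in R_m$ takes $O(dT)$ time, and a step takes $O(dT^2)$ time, including the refinement of the cells. The value $\nu$ is found in linear time by prune-and-search, since the integral is monotone and piecewise linear in $\nu$, with two breakpoints per cell.

We now specify which choices are correct. A tracker is *faithful* to a point $c$ if

- **(F1)** $|oc|\leqslant u\leqslant|oc|+\gamma$;
- **(F2)** for every $t<m$, the direction $g$ of the step from $M_t$ satisfies $\langle\chi_c-M_t,g\rangle>\gamma$;
- **(F3)** $\langle\chi_c-M_t,g\rangle\leqslant\gamma$ for every marked $t$ and every test $g$ of index $t$.

Let $e_t=\|\chi_c-M_t\|^2$ be the *error* of the $t$-th prediction.

**Lemma 1.** *Suppose that $|oc|\leqslant u$. A step from $M_t$ in a direction $g$ with $\|g\|\leqslant34$ and $\langle\chi_c-M_t,g\rangle>\gamma$ gives $e_{t+1}\leqslant e_t-1/T$.*

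**Proof.** Write $M=M_{t+1}$. At every point of $\Omega$, the value of $M$ is the number in $[0,1]$ nearest to $h-\nu$. Hence $(h-\nu-M)(\chi_c-M)\leqslant0$ pointwise. Moreover $\nu\int(\chi_c-M)\leqslant0$, because either $\nu=0$ or $\int M=u\geqslant\int\chi_c$. Together these give $\langle h-M,\chi_c-M\rangle\leqslant0$, and so $\|\chi_c-M\|\leqslant\|\chi_c-h\|$. Therefore
$$e_{t+1}\leqslant e_t-\frac{2\gamma}{34^2}\langle\chi_c-M_t,g\rangle+\frac{\gamma^2}{34^4}\|g\|^2\leqslant e_t-\frac{\gamma^2}{34^2}.\qquad\square$$

**Lemma 2.** *Let $|pc|\leqslant1$. Some tracker started at $p$ is faithful to $c$. If a tracker is faithful to $c$ and $p$ lies outside its current region, then one of its extensions for $p$ is faithful to $c$.*

**Proof.** For the first claim, let $u$ be $|pc|$ rounded up to a multiple of $\gamma$. All tests of index 0 vanish by (4), so (F3) holds.

For the second claim, note that $|op|\leqslant|oc|+|cp|\leqslant2$, and hence $\|\chi_p\|\leqslant\sqrt2$. Whenever $p\notin R_t$, subtracting the expression (1) for $|pc|$ from the predicted distance gives
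$$u-|oc|+2\langle\chi_p,\chi_c-M_t\rangle>3\gamma .$$
By (F1), this implies $\langle\chi_c-M_t,\chi_p\rangle>\gamma$.

Now repeat the following. If $p\notin R_m$, step in direction $\chi_p$. Otherwise, if some test $g$ of index $m$ has $\langle\chi_c-M_m,g\rangle>\gamma$, step in direction $g$. Otherwise stop. Every step satisfies (F2). Since $e_0=|oc|\leqslant1$, Lemma 1 shows that $m$ never exceeds $T$. So the process stops, and at that moment $p\in R_m$ and (F3) holds for the new marked index. $\square$

## 4. The 1-Center Problem: Enclosing the Regions

We first give two upper bounds on the distance from a candidate center to the points of a region. They hold for every tracker, faithful or not. Let
$$\varphi_1(a,x)=\max\{x,\ 2a-x\},\qquad \varphi_3(a,x)=\max\{x,\ 6a-2-x\}.$$
Let $\mathcal F$ be the set of measurable functions $f:\Omega\to[0,1]$ that vanish outside $W$. For $\kappa\in\{1,3\}$ and $f\in\mathcal F$, define
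$$\Phi_{\kappa,t}(f)=\kappa(1+3\gamma-u)+\int\varphi_\kappa(M_t,f).$$
The integrand vanishes outside $W$, and $\Phi_{\kappa,t}$ is convex.

**Lemma 3.** *For all $p\in R_t$, $f\in\mathcal F$ and $\kappa\in\{1,3\}$, we have $|p\,\pi(f)|\leqslant\Phi_{\kappa,t}(f)$.*

**Proof.** For $x\in[0,1]$, the two terms of $\varphi_\kappa(a,x)$ are the values of $|X-x|-\kappa X(1-2a)$ at $X=0$ and $X=1$. So (2) gives
$$|p\,\pi(f)|\leqslant\int\varphi_\kappa(M_t,f)+\kappa\int\chi_p(1-2M_t).$$
The last integral equals $|op|-2\langle\chi_p,M_t\rangle$, which is at most $1+3\gamma-u$. $\square$

For $a\in[0,1]$ and $z\in\{0,1\}$, let
$$x(a,z)=a^2+2a(1-a)z .$$
This is the expected median of $z$ and two independent random bits of mean $a$. It satisfies $1-x(a,z)=x(1-a,1-z)$. Our candidate centers are the functions
$$f_t=x(M_t,\chi_c)\in\mathcal F .$$
They depend on $c$ and are used only in the analysis. We compare a candidate with the regions created after it and with those created before it. In both cases, $a$ stands for the value of the earlier prediction, $b$ for that of the later one, and $z$ for that of $\chi_c$.

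### 4.1. *The case of a later region*

**Lemma 4.** *If the tracker is faithful to $c$ and $s\leqslant t$ are marked, then $\Phi_{1,t}(f_s)\leqslant1+e_s+5\gamma$.*

**Proof.** Let $G(a,b)=1-g_1(a,b)$, which is $1-4a+2b$ truncated to $[-1,1]$. We claim that for all $a,b\in[0,1]$ and $z\in\{0,1\}$,
$$|b-x(a,z)|\leqslant(z-a)^2+(b-z)\,G(a,b). \tag{5}$$
Since $G(1-a,1-b)=-G(a,b)$, both sides are unchanged when $(a,b,z)$ is replaced by $(1-a,1-b,1-z)$. We may therefore assume $z=0$, so that $x(a,z)=a^2$. The inequality $a^2-b\leqslant a^2+bG$ follows from $G\geqslant-1$. The inequality $b-a^2\leqslant a^2+bG$ is equivalent to $b\,g_1(a,b)\leqslant2a^2$, which follows from $b(4a-2b)=2a^2-2(a-b)^2$. This proves (5).

As $\varphi_1(b,x)=b+|b-x|$, we can rewrite (5) as
$$\varphi_1(b,x(a,z))\leqslant2b-z+(z-a)^2+(z-b)\,g_1(a,b).$$
Substitute $(a,b,z)=(M_s,M_t,\chi_c)$ and integrate. Using $\int M_t\leqslant u$, (F1), and (F3) at index $t$, we get
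$$\int\varphi_1(M_t,f_s)\leqslant2u-(u-\gamma)+e_s+\gamma .$$
Adding $1+3\gamma-u$ proves the lemma. $\square$

### 4.2. *The case of an earlier region*

The bound of Lemma 4 grows with the error of the prediction used in the candidate. For earlier regions we obtain a bound that decreases with this error.

**Lemma 5.** *If the tracker is faithful to $c$ and $s\leqslant t$ are marked, then $\Phi_{3,s}(f_t)\leqslant3-3e_t+11\gamma$.*

**Proof.** Fix $a,b\in[0,1]$, and for $z\in\{0,1\}$ put $Q_z=\varphi_3(a,x(b,z))-3a+3(z-b)^2$. Keeping the terms in the same order as in $\varphi_3$, we have
$$Q_0=\max\{4b^2-3a,\ \ 2b^2+3a-2\}=Q(a,b),$$
$$Q_1=\max\{2(1-b)^2+1-3a,\ \ 4(1-b)^2-3(1-a)\}=Q(1-a,1-b).$$
We claim that
$$(1-b)Q_0+bQ_1\leqslant J(a)(b-a). \tag{6}$$
The first term of $\varphi_3(a,x)$ attains the maximum exactly when $x\geqslant3a-1$, and $x(b,0)\leqslant x(b,1)$. So if the first term attains the maximum in $Q_0$, it also does in $Q_1$. This leaves three cases.

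(i) *The first term attains both maxima.* The left side of (6) equals $3(b-a)-2b^3$, so we need
$$(3-J(a))(b-a)\leqslant2b^3 .$$
This holds for all $a,b\in[0,1]$. For $b\leqslant a$ it is immediate from (3). For $b>a$ we have $a^2(b-a)\leqslant4b^3/27$ by the inequality of arithmetic and geometric means, and so (3) bounds the left side by $16b^3/9$.

(ii) *The second term attains both maxima.* The left side of (6) equals $3(a-b)-2(1-b)^3$. Since $J(1-a)=-J(a)$, the required inequality is that of case (i) at $(1-a,1-b)$.

(iii) *The second term attains the maximum in $Q_0$, and the first in $Q_1$.* Put $\alpha=a-\frac12$ and $\beta=b-\frac12$. The left side of (6) equals
$$2b(1-b)+3a+3b-6ab-2=-2\beta^2-6\alpha\beta .$$
Also $J(a)=-\mu\alpha$, where $\mu=6/(a^2+(1-a)^2)\in[6,12]$. The right side of (6) minus the left side is therefore
$$\mu\alpha^2+(6-\mu)\alpha\beta+2\beta^2 .$$
This quadratic form is nonnegative, because $(6-\mu)^2\leqslant36<8\mu$. This completes the proof of (6).

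For $z\in\{0,1\}$ we have $Q_z=(1-b)Q_0+bQ_1+(z-b)(Q_1-Q_0)$. Applying (6) and writing $b-a=(z-a)-(z-b)$ gives
$$Q_z\leqslant(z-a)J(a)+(z-b)\,g_3(a,b).$$
By the definitions of $Q_z$ and $g_2$, this is the same as
$$\varphi_3(a,x(b,z))\leqslant3z-3(z-b)^2+(z-a)\,g_2(a)+(z-b)\,g_3(a,b).$$
Substitute $(a,b,z)=(M_s,M_t,\chi_c)$ and integrate. By (F3) at indices $s$ and $t$, each of the last two terms contributes at most $\gamma$. With (F1) we get
$$\int\varphi_3(M_s,f_t)\leqslant3u-3e_t+2\gamma .$$
Adding $3(1+3\gamma-u)$ proves the lemma. $\square$

### 4.3. *Computing the ball*

The bounds $1+e$ and $3-3e$ meet at $e=1/2$, where both equal $3/2$. This suggests splitting the regions at the moment when the error falls to $1/2$. For $\tau\in\{0,\dots,m+1\}$, define the convex function
$$F_\tau(f)=\max\big(\{\Phi_{3,t}(f):t\in I,\ t<\tau\}\cup\{\Phi_{1,t}(f):t\in I,\ t\geqslant\tau\}\big).$$

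**Lemma 6.** *If the tracker is faithful to some point $c$, then $F_\tau(f)\leqslant3/2+11\gamma$ for some $\tau$ and some $f\in\mathcal F$.*

**Proof.** If $e_0\leqslant1/2$, take $\tau=0$ and $f=f_0$, and apply Lemma 4. If $e_t>1/2$ for all marked $t$, take $\tau=m+1$ and $f=f_m$, and apply Lemma 5.

Otherwise there are consecutive marked indices $\sigma<\tau$ with $e_\sigma>1/2\geqslant e_\tau$. Choose $\theta\in[0,1]$ with $\theta e_\sigma+(1-\theta)e_\tau=1/2$, and let $f=\theta f_\sigma+(1-\theta)f_\tau$. For a marked $t\geqslant\tau$, Lemma 4 applies to both $f_\sigma$ and $f_\tau$, so convexity gives $\Phi_{1,t}(f)\leqslant3/2+5\gamma$. A marked $t<\tau$ satisfies $t\leqslant\sigma$. Then Lemma 5 applies to both functions, and $\Phi_{3,t}(f)\leqslant3/2+11\gamma$. $\square$

The functions $F_\tau$ do not involve $c$, so the algorithm can minimize them. We use the standard guarantee for the projected subgradient method [4, Theorem 3.2]: on a compact convex set of diameter at most $D$ in a Euclidean space, with subgradients of norm at most $L$, running $N$ iterations with step size $D/(L\sqrt N)$ yields a point whose value is within $DL/\sqrt N$ of the minimum.

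The subroutine ENCLOSE applies this method to every $F_\tau$, over the functions in $\mathcal F$ that are constant on cells, with $D=L=\sqrt{2T}$ and $N=(2T/\gamma)^2$. For the best pair $(\tau,f)$ found, it returns the ball with center $\pi(f)$ and radius $F_\tau(f)$.

**Lemma 7.** ENCLOSE *takes $d\,T^{O(1)}$ time and space, and returns a ball containing all marked regions of the tracker. If the tracker is faithful to some point, the radius is at most $3/2+12\gamma$.*

**Proof.** Containment follows from Lemma 3. The predictions are constant on cells and $\varphi_\kappa$ is convex in its second argument. By Jensen's inequality, replacing $f$ by its average on each cell does not increase $F_\tau$. So nothing is lost by restricting to functions that are constant on cells.

These functions form a box in a Euclidean space of dimension at most $dT$, with inner product $\langle\cdot,\cdot\rangle$. The box has diameter at most $\sqrt{2T}$, because $W$ has measure at most $2T$. To get a subgradient of $F_\tau$, take a term that attains the maximum, and on each cell take the slope $\pm1$ of the active piece of $\varphi_\kappa$. Its norm is at most $\sqrt{2T}$. The method therefore has error at most $2T/\sqrt N=\gamma$, and Lemma 6 gives the bound on the radius. Projection onto the box is truncation to $[0,1]$, so an iteration takes $O(dT^2)$ time. $\square$

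## 5. Extension to the $k$-Center Problem

### 5.1. *The case of a given radius*

Suppose that a guess for $r^*$ is given, and scale the input so that the guess is 1. A *configuration* has $k$ slots, each of which is empty or holds a tracker. We know neither the cluster of a new point nor the faithful extension, so we keep all possibilities.

**Algorithm** TRACK
*Input.* A sequence of points
*Output.* At most $k$ congruent balls, or no answer

```
1.  Let 𝒞 contain only the configuration with k empty slots
2.  for each arriving point p
3.      for each C in 𝒞 that has no tracker whose current region contains p
4.          remove C from 𝒞
5.          for j ← 1 to k
6.              if slot j of C is empty
7.                then for each tracker that can be started at p,
                         add to 𝒞 a copy of C with that tracker in slot j
8.                else for each extension for p of the tracker in slot j,
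                         add to 𝒞 a copy of C with that extension applied
9.  for each C in 𝒞
10.     run ENCLOSE on its trackers, and let ρ(C) be the largest radius
11. return the centers of a C that minimizes ρ(C), with radius ρ(C)
```

Lines 9–11 answer a query and can be run at any time. If $\mathcal C$ is empty, there is no answer.

**Lemma 8.** *Any balls returned by* TRACK *cover its input. If the input can be covered by $k$ unit balls, then* TRACK *returns balls of radius at most $3/2+12\gamma$. Its space, update time and query time are $(kT)^{O(kT)}d$.*

**Proof.** After $p$ is processed, every configuration has a tracker whose current region contains $p$. This region is marked, and it stays marked in all descendants of the configuration. The first claim now follows from Lemma 7.

Let the unit balls centered at $c_1,\dots,c_k$ cover the input. We show by induction that $\mathcal C$ always contains a configuration in which every nonempty slot $j$ holds a tracker faithful to $c_j$. This holds initially. If such a configuration is removed when $p$ arrives, choose $j$ with $|pc_j|\leqslant1$. By Lemma 2, one of the configurations added for this $j$ has the same property. Lemma 7 then gives the second claim.

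To bound the size of $\mathcal C$, describe a configuration by the sequence of operations that produced it. An operation names a slot, and either starts a tracker with a given $u$, takes a step, or marks the current index. A step names either the arriving point or one of at most $2T+3$ tests. So there are at most $3kT$ different operations, and a sequence has length at most $k(2T+1)$.

For a fixed input, the sequence determines the configuration. Indeed, each start or extension takes place at the next input point that lies outside all current regions, so the points themselves need not be specified. Hence there are at most $(3kT+1)^{k(2T+1)}$ configurations, including the partial ones met while enumerating extensions. Each costs $kd\,T^{O(1)}$ space and time. $\square$

### 5.2. *The case of an unknown radius*

**Data structures.** We estimate $r^*$ by a version of the doubling algorithm [6]. It keeps a set $A$ of input points and a number $\lambda$, initially $A=\emptyset$ and $\lambda=0$. A *guess* is an integer power $r$ of $1+\gamma$, and it is *active* if $\lambda/4\leqslant r\leqslant2\lambda/\gamma$. For each active guess we run a copy of TRACK on the points scaled by $1/r$.

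**Update.** The point $p_i$ is added to $A$ if it is farther than $2\lambda$ from every point of $A$. If this makes $|A|=k+1$, we set $\lambda$ to twice the smallest distance between two points of $A$. We then replace $A$ by a maximal subset whose pairwise distances exceed the new $\lambda$.

Next, we delete the copies of TRACK whose guesses are no longer active. For each newly active guess, we start a copy and feed it the set $A$ as it was before $p_i$ arrived. Finally, $p_i$ is fed to all copies.

**Computing $k$ centers.** If $\lambda=0$, we return $A$ with radius 0. Otherwise we query all copies. When the copy for guess $r$ answers with radius $\rho$, we scale its centers back and give them radius $(\rho+\gamma)r$. We return the answer of smallest radius, repeating a center if there are fewer than $k$.

**Theorem 1.** *For every $k\geqslant1$ and $0<\varepsilon\leqslant1/2$, there is a deterministic single-pass $(3/2+\varepsilon)$-approximation algorithm for the $k$-center problem in $\mathbb{R}^d$ under the $L_1$-metric. Its space, worst-case update time and query time are $(k/\varepsilon)^{O(k/\varepsilon^2)}\,d$.*

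**Proof.** We first check three invariants: $|A|\leqslant k$, the pairwise distances in $A$ exceed $\lambda$, and every point seen so far is within $2\lambda$ of $A$. Only a change of $\lambda$, from an old value $\lambda'$, needs attention. The two closest points of $A$ cannot both remain, so again $|A|\leqslant k$. Their distance exceeds $\lambda'$, so $\lambda>2\lambda'$. Every point is thus within $2\lambda'+\lambda\leqslant2\lambda$ of the new set.

At such a change, the input contains $k+1$ points with pairwise distances at least $\lambda/2$. Hence $\lambda/4\leqslant r^*\leqslant2\lambda$ at all times. In particular, the answer is exact when $\lambda=0$.

Now let $\lambda>0$. Consider an active guess $r$ that became active when $p_i$ arrived, and let $A'$ and $\lambda'$ be the values just before that arrival. Since $\lambda$ never decreases, the reason that $r$ was inactive is $r>2\lambda'/\gamma$. So every point of $P_{i-1}$ is within $\gamma r$ of $A'$. The copy for $r$ has received $A'$ and all points from $p_i$ on. By Lemma 8, any answer of this copy covers $P$ once its radius is increased by $\gamma r$.

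The guess $r$ with $r^*\leqslant r<(1+\gamma)r^*$ is active, because $\lambda/4\leqslant r\leqslant2(1+\gamma)\lambda\leqslant2\lambda/\gamma$. Its copy has received only points of $P$, and these can be covered by $k$ balls of radius $r$. By Lemma 8, the returned radius is at most
$$(3/2+13\gamma)(1+\gamma)\,r^*\leqslant(3/2+16\gamma)\,r^*\leqslant(3/2+\varepsilon)\,r^* .$$

There are $O(\gamma^{-1}\log\gamma^{-1})$ active guesses, and an update feeds at most $k+1$ points to each. Since $T=O(1/\varepsilon^2)$, the complexity bounds follow from Lemma 8. $\square$

**Remarks.** The algorithm does not hide information in real numbers. A configuration is determined by its guess, its sequence of operations, and at most $k(T+1)$ input points. For fixed $k$ and $\varepsilon$ and integer coordinates in $[-\Delta,\Delta]$, the state between updates can therefore be stored in $O(d\log(2d\Delta))$ bits. So Theorem 1 is directly comparable with the bound in bits that follows.

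## 6. A Matching Lower Bound

We adapt the reduction that Agarwal and Sharathkumar [1] used for the Euclidean 1-center. In the INDEX problem, Alice holds $\xi\in\{0,1\}^N$ and sends one message to Bob, who holds $i$ and must output $\xi_i$. A randomized protocol that succeeds with probability at least $2/3$ on every input needs $\Omega(N)$ bits [13].

**Theorem 2.** *Let $k\geqslant1$ and $0<\varepsilon\leqslant1/2$. Suppose that a randomized single-pass algorithm for the $k$-center problem in $\mathbb{R}^d$ under the $L_1$-metric returns a radius in $[r^*,(3/2-\varepsilon)r^*]$ with probability at least $2/3$. Then it uses $\Omega(e^{\varepsilon^2d/16})$ bits. This holds even for integer coordinates of absolute value $O(kd)$.*

**Proof.** Let $N=\lfloor e^{\varepsilon^2d/16}\rfloor$. By Hoeffding's inequality, two independent uniform vectors of $\{-1,1\}^d$ have dot product greater than $\varepsilon d/2$ with probability at most $e^{-\varepsilon^2d/8}$. By the union bound, there are $v_1,\dots,v_N\in\{-1,1\}^d$ with $v_i\cdot v_j\leqslant\varepsilon d/2$ for all $i\neq j$. Both players know these vectors.

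Alice feeds the algorithm all $v_j$ with $\xi_j=1$ and sends its state to Bob. Bob adds the point $-2v_i$ and the $k-1$ points $q_\ell=(6\ell d,0,\dots,0)$ for $1\leqslant\ell<k$.

If $\xi_i=1$, the input contains the $k+1$ points $v_i,-2v_i,q_1,\dots,q_{k-1}$, whose pairwise distances are at least $3d$. Hence $r^*\geqslant3d/2$.

If $\xi_i=0$, take the centers $-v_i,q_1,\dots,q_{k-1}$. The distance from $-v_i$ to $-2v_i$ is $d$, and its distance to $v_j$ is $d+v_i\cdot v_j\leqslant(1+\varepsilon/2)d$ for $j\neq i$. Hence
$$(3/2-\varepsilon)\,r^*\leqslant(3/2-\varepsilon)(1+\varepsilon/2)\,d<3d/2 .$$

So Bob learns $\xi_i$ by comparing the returned radius with $3d/2$, and the state must have $\Omega(N)$ bits. $\square$

## 7. Conclusions

We determined how well $k$ centers can be approximated in one pass under the $L_1$-metric when $k$ is fixed. Every factor above $3/2$ is achievable with space and update time linear in $d$, and every factor below $3/2$ requires space exponential in $d$.

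Several questions remain. Our space bound is exponential in $k$ and in $1/\varepsilon^2$, and we do not know whether either dependence is necessary for factor $3/2+\varepsilon$. The analysis is also specific to the $L_1$-metric. For $k=1$ the optimal factor is now known under $L_1$ and $L_2$, where it is $3/2$ and $2/\sqrt e$ respectively. It would be interesting to find it for the other $L_p$-metrics.
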